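# Slow Convergence of Constant Learning Rate Backpropagation to its ODE and Diffusion Limits under Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely backpropagation with randomly drawn examples and a constant learning rate $\eta$ follows batch training (gradient flow) on a fixed time interval $[0,r]$. The network is fixed, has tanh hidden units and one tanh output, and is trained on squared error. For bounded starting weights the mean square distance between the two processes is known to be $O(\eta)$. We show that this can fail for independent $N(0,\sigma^2)$ starting weights, and we find the worst-case rate up to a constant factor in the exponent. For every such architecture with at least three inputs we give a training set of exclusive-or type with the following behaviour. With one hidden layer the mean square distance is $\eta^{\Theta(1/(\sigma^2r))}$ once $\sigma^2r$ is large. With $D\ge2$ hidden layers it is $\exp(-\Theta((\log 1/\eta)^{1/D}))$ for all $r,\sigma>0$, which decays more slowly than any power of $\eta$. Upper bounds of the same form hold for every training set. The error of the Gaussian diffusion approximation, measured by smooth test functions, obeys the same bounds. Hence no general Berry-Esséen theorem with a polynomial rate is possible when $D\geq2$.

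## 1 INTRODUCTION

Backpropagation with one randomly drawn example per update and a constant learning rate $\eta$ (simple backpropagation) is usually analysed through its limit for $\eta\to0$. Finnoff [F,93], using the stochastic approximation theory of [B,M,P,90], proved for networks with one hidden layer that the mean square distance from batch training on $[0,r]$ is at most $B_r\eta$. He also showed that the normalized difference converges to a Gaussian diffusion, and remarked that exact rates would need a suitable Berry-Esséen theorem. His starting weights are bounded. In practice they are often Gaussian, and since all derivatives of the error function grow only polynomially, one might expect this to affect nothing but the constants. We show that it changes the rates.

Later quantitative approximation theorems, such as [L,T,E,19] and [F,B,D,21], assume a globally Lipschitz gradient and so do not cover this situation. Elkabetz and Cohen [E,C,21] constructed an objective function for which gradient descent needs a step size exponentially small in $r$ to follow gradient flow. That result concerns the constant, and leaves the order in $\eta$ intact. Wang and Yang [W,Y,27] found logarithmically slow convergence in the network width, over unbounded training times.

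The closest results come from numerical analysis. Hairer, Hutzenthaler and Jentzen [H,H,J,15] constructed a stochastic differential equation whose Euler scheme has no polynomial rate. Müller-Gronbach and Yaroslavtseva [M,Y,17] obtained subpolynomial rates with coefficients whose derivatives grow at most linearly. From this work we take the idea that a large sensitivity can outweigh a Gaussian tail. The coefficients there are designed for the purpose, whereas here the network and the algorithm are prescribed and only finitely many examples can be chosen. Our second ingredient is delayed loss of stability, studied by Neishtadt [N,87], together with its suppression by noise, studied by Berglund and Gentz [B,G,02]. Itin [I,26] discusses both effects for optimizers at the edge of stability.

We begin with upper bounds that hold for all training sets. We then construct an example in which batch training is held at a saddle point from a whole ball of starting values, while simple backpropagation escapes. From it we derive matching lower bounds for the ODE approximation and for the Gaussian approximation. In the last section we give two weaker lower bounds under other hypotheses. One applies to an open family of training sets, and the other to networks with a linear output and at least three hidden layers.

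## 2 NOTATION

Consider a fully connected network with $h$ inputs, $D\ge1$ hidden layers and one output. The first hidden layer has $q$ units, and the other widths are arbitrary. With $\phi=\tanh$ acting coordinatewise, set

$$z^1=\gamma^1x+b^1,\qquad z^{l+1}=\gamma^{l+1}\phi(z^l)+b^{l+1}\quad(l=1,\dots,D).$$

The output is $\phi(z)$, where $z=z(\theta,x)=z^{D+1}$ and $\theta\in\mathbf R^d$ collects all weights and biases. The case $D=1$ is the model of [F,93] with one output. For a training set $((Y_k,X_k))_{k=1,\dots,T}$ put

$$\ell_y(s)=(y-\phi(s))^2,\qquad U_k(\theta)=\ell_{Y_k}(z(\theta,X_k)),\qquad \mathcal E=\frac1T\sum_{k=1}^TU_k .$$

Simple backpropagation with $\eta\in(0,1)$ is the recursion $\theta_{n+1}=\theta_n-\eta\nabla U_{k_n}(\theta_n)$. The indices $k_n$ are uniform and independent of each other and of $\theta_0$. Let $\theta^\eta(t)$ be the linear interpolation with $\theta^\eta(n\eta)=\theta_n$. Batch training is the solution $\bar\theta$ of $\dot{\bar\theta}=-\nabla\mathcal E(\bar\theta)$ with $\bar\theta(0)=\theta_0$.

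Let $R(\theta)$ be the covariance matrix of $\nabla U_k(\theta)$ for uniform $k$. The normalized difference $\Theta^\eta=(\theta^\eta-\bar\theta)/\sqrt\eta$ is to be compared with the solution of

$$d\tilde\theta=-\nabla^2\mathcal E(\bar\theta)\tilde\theta\,dt+R^{1/2}(\bar\theta)\,dW,\qquad\tilde\theta(0)=0,$$

where $W$ is a standard Brownian motion independent of $\theta_0$. Given $\theta_0$, the vector $\tilde\theta(r)$ is centered Gaussian. Its covariance $\Sigma$ satisfies

$$p(r)^T\Sigma\,p(r)=\int_0^rp(t)^TR(\bar\theta(t))\,p(t)\,dt\quad\text{whenever}\quad\dot p=\nabla^2\mathcal E(\bar\theta)p. \tag{2.1}$$

We write $\mathbf P_0,\mathbf E_0$ for probability and expectation with $\theta_0$ fixed, and $\mathbf P,\mathbf E$ when $\theta_0\sim N(0,\sigma^2I)$. The errors of the two approximations are

$$m(\eta)=\mathbf E\sup_{t\le r}\|\theta^\eta(t)-\bar\theta(t)\|^2,\qquad \Delta(\eta)=\sup_\chi\big|\mathbf E\chi(\Theta^\eta(r))-\mathbf E\chi(\tilde\theta(r))\big|.$$

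Here $\chi$ ranges over *test functions*, meaning $C^3$ functions whose derivatives of orders $0$ to $3$ are bounded by one. The rates will be expressed through

$$\omega(\eta)=\frac1{\sigma^2}\left(\frac{\log(1/\eta)}{r}\right)^{1/D}.$$

The letters $c,C$ denote positive constants that depend only on the architecture and the training set. They may change from line to line, and any further dependence is shown by a subscript. The symbol $\Pi$ stands for any bound of the form $C_r(1+\|\theta_0\|)^C$.

## 3 UPPER BOUNDS

We first record the growth of the derivatives and express simple backpropagation as a perturbation of the ODE.

**Lemma(3.1)** i) For $j=1,2,3$ and $x$ in a fixed bounded set,

$$\|\nabla^jz\|\le C(1+\|\theta\|)^{j(D-1)+1},\qquad\|\nabla^jU_k\|\le C(1+\|\theta\|)^{jD}.$$

ii) For $t\le r+1$ we have $\|\bar\theta(t)-\theta_0\|\le C\sqrt t$ and $\|\theta^\eta(t)\|\le\Pi$.

iii) The process $M(t)=\theta^\eta(t)-\theta_0+\int_0^t\nabla\mathcal E(\theta^\eta(s))\,ds$ satisfies $\mathbf E_0\sup_{t\le r}\|M(t)\|^2\le\Pi\eta$.

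Proof: i) Let $N=1+\|\theta\|$. Suppose that $\|\nabla^j\phi(z^l)\|\le CN^{j(l-1)}$ for $0\le j\le3$, which is true for $l=1$. The product rule gives $\|\nabla^jz^{l+1}\|\le CN^{j(l-1)+1}\le CN^{jl}$ for $1\le j\le 3$. The chain rule then gives the hypothesis for $l+1$, and at the last layer it gives the bound for $U_k$.

ii) The first bound follows from $\int\|\dot{\bar\theta}\|^2\le\mathcal E(\theta_0)\le C$. For the second, the gradient of $U_k$ with respect to the output layer is bounded. Its gradient with respect to any other layer is bounded by a polynomial in the weights of the higher layers alone. Induction from the output downwards proves the claim.

iii) For $n\eta\le t<(n+1)\eta$, the vector $M(t)$ differs by at most $\Pi\eta$ from the martingale $\eta\sum_{i<n}(\nabla\mathcal E-\nabla U_{k_i})(\theta_i)$. The increments of this martingale are at most $\Pi\eta$, and Doob's inequality applies. ●

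**Theorem(3.2)** For every training set and all $r,\sigma>0$:

i) Put $\Lambda=\min\{1,\eta\exp(Cr\|\theta_0\|^{2D})\}$. For every $\theta_0$ and every test function $\chi$,

$$\mathbf E_0\sup_{t\le r}\|\theta^\eta-\bar\theta\|^2\le\Pi\Lambda,\qquad|\mathbf E_0\chi(\Theta^\eta(r))-\mathbf E_0\chi(\tilde\theta(r))|\le\Pi\Lambda^{1/2}.$$

ii) $m(\eta)\le C_{r,\sigma}(\eta+e^{-c\omega(\eta)})$ and $\Delta(\eta)\le C_{r,\sigma}(\sqrt\eta+e^{-c\omega(\eta)})$.

Proof: i) Let $K$ stand for any bound of the form $\Pi\exp(Cr\|\theta_0\|^{2D})$. Within distance one of the batch trajectory we have $\|\nabla^2\mathcal E\|\le C\|\theta_0\|^{2D}+C_r$. Gronwall's lemma, applied until the distance reaches one, gives

$$\min\{1,\sup\|\theta^\eta-\bar\theta\|\}\le K\sup\|M\|.$$

The distance never exceeds $\Pi$, so Lemma(3.1)iii) yields the first inequality.

For the second, put $d_n=\theta_n-\bar\theta(n\eta)$, $H_n=\nabla^2\mathcal E(\bar\theta(n\eta))$ and $\xi_n=(\nabla\mathcal E-\nabla U_{k_n})(\bar\theta(n\eta))$. Taylor's formula gives

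$$d_{n+1}=(I-\eta H_n)d_n+\eta\xi_n+\eta\big(H_n-\nabla^2U_{k_n}(\bar\theta(n\eta))\big)d_n+O\big(\Pi\eta(\|d_n\|^2+\eta)\big).$$

Products of consecutive matrices $I-\eta H_n$ are deterministic and bounded by $K$, and $\mathbf E_0\|d_n\|^2\le K\eta$. The third term is a martingale difference. Therefore the last two terms contribute at most $K\eta$ in $L^1$ to $d_{\lfloor r/\eta\rfloor}$.

It follows that $\Theta^\eta(r)$ is within $K\sqrt\eta$ in $L^1$ of $\sqrt\eta\sum_{n<\lfloor r/\eta\rfloor}\Phi_n\xi_n$, where $\Phi_n$ is the ordered product of the $I-\eta H_i$ over $n<i<\lfloor r/\eta\rfloor$. The summands are independent and centered, and their third absolute moments add up to at most $K\sqrt\eta$. Lindeberg's method replaces them by Gaussian vectors at a cost of $K\sqrt\eta$. The covariance of the sum is the Euler discretization of (2.1), so it is within $K\eta$ of $\Sigma$. Changing a Gaussian covariance by this amount changes the mean of $\chi$ by at most $K\eta$. This proves the bound $K\sqrt\eta$, and the bound $2$ is trivial.

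ii) We need to bound $\mathbf E(\Pi\Lambda^\beta)$ for $\beta=1$ and $\beta=\frac12$. Note that $\mathbf E(\Pi\exp(\|\theta_0\|^2/4\sigma^2))<\infty$. If $D=1$, use $\Lambda^\beta\le\Lambda^\alpha$ with $\alpha=\min\{\beta,1/(4Cr\sigma^2)\}$, which gives the bound $C_{r,\sigma}\eta^\alpha$. If $D\ge2$, the event $Cr\|\theta_0\|^{2D}>\frac12\log(1/\eta)$ contributes at most $C_{r,\sigma}e^{-c\omega(\eta)}$. Its complement contributes at most $C_{r,\sigma}\eta^{1/4}$, which is of smaller order. ●

This argument lets errors grow at the largest conceivable rate for the entire training time. We now show that this loses only a constant factor in the exponent.

## 4 AN EXCLUSIVE-OR EXAMPLE

Let $h\ge3$, and set all inputs beyond the third to zero. The training set consists of blocks $j=0,\dots,q-1$ of six examples each:

- the inputs $(\pm1,0,j)$ with target $1$, each taken twice;
- the inputs $(0,\pm1,j)$ with target $0$, each taken once.

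A block is the exclusive-or problem turned by 45 degrees, with the positive examples doubled. The training set does not depend on $\eta$, $r$ or $\sigma$.

A single unit with input $B+Ax_1+Vx_2$ has mean error $F/3$ on a block, where

$$F(A,B,V)=\ell_1(B+A)+\ell_1(B-A)+\tfrac12\ell_0(B+V)+\tfrac12\ell_0(B-V).$$

Put $g=-\ell_1'=2(1-\phi)\phi'>0$. For $s\to\infty$,

$$g(-s)\sim16e^{-2s},\qquad g(s)\sim16e^{-4s},\qquad\ell_0'(s)\sim8e^{-2s}. \tag{4.1}$$

Further, $\ell_0''=2(1-3\phi^2)\phi'\ge-\frac23$ and $\ell_0''(0)=2$. Define $B_*$ by $\phi(B_*)=\frac23$, so that $\ell_0'(B_*)=\frac{20}{27}$. At the point $(0,B_*,0)$,

$$F=\tfrac23,\qquad\nabla F=0,\qquad\nabla^2F=\mathrm{diag}\left(\tfrac{20}9,\tfrac{50}{27},-\tfrac{10}{27}\right). \tag{4.2}$$

The plan is as follows. Large weights in the upper layers make the network act on each block like a single unit that is trained very fast. We start with $A$ large, so that the positive examples are saturated and $A$ serves as a slow clock. Meanwhile $B$ stays near $0$ and $V$ contracts. Near time $r/2$ the clock runs out and the process moves to the saddle (4.2), where $V$ expands. Batch training must first undo the contraction, and it does not have time to do so. Simple backpropagation only has to amplify its own noise.

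**The weights.** Let $G$ be large and $\Gamma=G^D$. In this section $O(\cdot)$ and $o(\cdot)$ refer to $G\to\infty$. They are uniform over the points and paths considered, but may depend on $r$ and on other fixed parameters.

Define a weight vector $\theta^G$ as follows. First layer unit $i=0,\dots,q-1$ has input

$$z^1_i=(-1)^i\sqrt G\,(x_3-i).$$

The sum $S=\sum_{i\ne j}(-1)^i\,\mathrm{sign}(j-i)$ is the same for all $j=0,\dots,q-1$, because passing from $j$ to $j+1$ adds $(-1)^j+(-1)^{j+1}$. Choose a *main unit* in each layer $2,\dots,D+1$. The main unit of layer 2 has weight $G$ from every first layer unit, and bias $-SG$. Each later main unit has weight $G$ from the preceding main unit. All other entries of $\theta^G$ are zero. Thus $\|\theta^G\|\le CG$.

For general $\theta$, let $w_j$ and $v_j$ be the weights from $x_1$ and $x_2$ to first layer unit $j$. Set

$$A_j=\Gamma w_j,\qquad V_j=\Gamma v_j,\qquad B_j=z(\theta,(0,0,j)),\qquad P_j=(A_j,B_j-B_*).$$

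Let $\mathcal B$ be the ball of radius $4\sqrt r$ about $\theta^G$. By Lemma(3.1), the functions just defined have gradients $O(\Gamma)$ on $\mathcal B$. Let $\mathcal B'$ be the subset of $\mathcal B$ on which $\|V\|\le1$ and $|A_j|,|B_j|\le\log^2G$ for all $j$.

We use the fast time $\tau=\Gamma^2t/(3q)$, and a prime on a coordinate denotes $d/d\tau$. Time $r$ corresponds to $\tau=2\tau_*$, where

$$\tau_*=\Gamma^2r/(6q).$$

The set $\mathcal S$ of starting values is the ball of radius $\Gamma^{-2}$ about the point obtained from $\theta^G$ by setting every $w_j$ equal to $\log(32\tau_*)/(2\Gamma)$. At its center, $B_j=O(\Gamma e^{-2\sqrt G})$ by the choice of $S$. Hence on $\mathcal S$,

$$e^{2A_j}=(32+o(1))\tau_*,\qquad B_j=o(1),\qquad\|V\|\le1/\Gamma. \tag{4.3}$$

To treat both training processes at once, call a $C^1$ curve $\psi$ on $[0,r]$ an *$\varepsilon$-path* if $\psi(0)\in\mathcal S$ and $\|\dot\psi+\nabla\mathcal E(\psi)\|\le\varepsilon$.

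**Lemma(4.1)** The following hold on $\mathcal B'$.

i) $\mathcal E=\frac1{3q}\sum_jF(A_j,B_j,V_j)+o(1)$. If $X_k=(x_1,x_2,j)$ and $e_j$ is the $j$-th unit vector, then

$$\nabla_vU_k=\Gamma x_2\big(\ell_0'(B_j+V_jx_2)e_j+o(1)\big).$$

ii) $\frac{3q}\Gamma\nabla_v\mathcal E=HV$ for a symmetric matrix $H=H(\theta)$ with

$$\|H-\mathrm{diag}(\ell_0''(B_j))\|\le C\|V\|^2+o(1).$$

Where $v=0$, we have $H=3q\Gamma^{-2}\nabla^2_v\mathcal E$.

iii) Along an $\varepsilon$-path with $\varepsilon\le e^{-G}$, with the partial derivatives of $F$ taken at $(A_j,B_j,V_j)$,

$$A_j'=-F_A+o\big(\phi'(B_j+A_j)+\phi'(B_j-A_j)\big),$$

$$B_j'=-(1+j^2)F_B+o(1),\qquad\|V'+HV\|\le\varepsilon.$$

Proof: Let $\theta\in\mathcal B$ and $x=(x_1,x_2,j)$ with $|x_1|,|x_2|\le1$, and suppose that $|z(\theta,x)|\le\sqrt G$. For $i\ne j$ we have $|z_i^1|\ge\sqrt G-O(1)$, with sign $(-1)^i\mathrm{sign}(j-i)$. Write $s_1=z^1_j$, and let $s_2,\dots,s_{D+1}=z$ be the inputs of the main units. Then

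$$s_{l+1}=G\phi(s_l)+O(1)\qquad(l=1,\dots,D).$$

Reading these relations from the output downwards gives $\phi(s_l)=O(G^{-1/2})$, and so $\phi'(s_l)=1+O(1/G)$, for $l\le D$.

Expand $\partial z/\partial z_j^1$ as a sum over routes through the network. The route along the main units contributes $\Gamma(1+O(1/G))$. Every other route contains a weight of size $O(1)$ and contributes $O(\Gamma/G)$. Derivatives with respect to parameters above the first layer are also $O(\Gamma/G)$. Therefore

$$\frac{\partial z}{\partial z^1_j}=\Gamma(1+O(1/G)),\qquad\frac{\partial z}{\partial z^1_i}=O(e^{-\sqrt G})\ \ (i\ne j),\qquad\nabla z=\Gamma(\nabla z^1_j+o(1)). \tag{4.4}$$

Now let $\theta\in\mathcal B'$, and integrate (4.4) along the segment from $(0,0,j)$ to $x$. By continuity $|z|$ remains $O(\log^2G)$ on this segment, so (4.4) applies throughout and gives

$$z(\theta,x)=B_j+A_jx_1+V_jx_2+o(1). \tag{4.5}$$

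Part i) follows from (4.4) and (4.5).

The training set is invariant under $x_2\mapsto-x_2$, so $\mathcal E$ is even in $v$. Thus ii) holds with $H$ equal to the average of $3q\Gamma^{-2}\nabla_v^2\mathcal E$ over the segment on which $v$ is scaled to zero, provided we verify the estimate. This segment lies in $\mathcal B'$, and the $B_j$ are constant on it. By Lemma(3.1)i), $\nabla^2z=O(\Gamma^2/G)$. Hence on $\mathcal B'$,

$$3q\Gamma^{-2}\nabla^2_v\mathcal E=\mathrm{diag}\big(\tfrac12\ell_0''(B_j+V_j)+\tfrac12\ell_0''(B_j-V_j)\big)+o(1).$$

This proves ii), and with it the equation for $V$ in iii).

By (4.4) and (4.5), and because $\log g$ is Lipschitz,

$$A_j'=(1+o(1))g(B_j+A_j)-(1+o(1))g(B_j-A_j)+O(e^{-\sqrt G}).$$

Here $g\le4\phi'$, and $\phi'(B_j\pm A_j)\ge e^{-4\log^2G}$ absorbs the last term. This is the equation for $A_j$. Finally, (4.4) shows that $\nabla B_j\cdot\nabla z(\theta,X_k)$ equals $\Gamma^2(1+j^2+o(1))$ for examples in block $j$, and $o(\Gamma^2)$ for all others. This gives the equation for $B_j$. ●

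The next lemma follows every sufficiently accurate path to the saddle. Derivatives of norms are understood as upper right derivatives.

**Lemma(4.2)** There are constants $C_0$ and $\rho_0\in(0,\frac12]$, independent of $r$, with the following property. Fix $\kappa\in(0,\frac1{10}]$. For large $G$, every $\varepsilon$-path with $\varepsilon\le e^{-3\kappa\tau_*}$ satisfies:

i) It stays within $\frac72\sqrt r$ of $\theta^G$, and $\mathcal E$ increases by at most $o(1)$ between any two times.

ii) At fast time $(1+\kappa)\tau_*$ we have $\|V\|=o(1)$ and $\|P_j\|=o(1)$ for all $j$. If $\rho\le\rho_0$, then $\|P_j\|\le C_0\rho^2+o(1)$ from that time on, for as long as $\|V\|\le\rho$.

iii) If $\varepsilon=0$, then $\|V\|\le e^{-\tau_*/4}$ and $\|P_j\|=o(1)$ on $[(1+\kappa)\tau_*,2\tau_*]$.

Proof: We have $\frac d{dt}\mathcal E(\psi)\le-\frac12\|\dot\psi\|^2+\frac12\varepsilon^2$ and $\mathcal E(\psi(0))\le4$. Hence $\int_0^r\|\dot\psi\|^2\le9$, and i) follows.

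Stop the path when $\|V\|$ reaches $2/\Gamma$ or some $|A_j|$ or $|B_j|$ reaches $\log^2G$. Until then Lemma(4.1) applies with $V=o(1)$. The next three steps concern the stopped path.

*The clock.* Choose $\beta>0$ small and then $a$ large. By (4.1) we can arrange that for all $|B|\le\beta$ and $A\ge a$,

$$\ell_0''(B)\ge\tfrac74,\qquad F_B(A,\beta,0)\geq\tfrac12\ell_0'(\beta)>0,\qquad|2e^{2A}F_A-32|\le\kappa.$$

Also, $F_B(A,B,0)\le\ell_0'(B)<0$ for $B<0$. So as long as $A_j\ge a$,

$$-o(1)\le B_j\le\beta,\qquad|(e^{2A_j})'+32|\le2\kappa.$$

By (4.3), $A_j$ therefore decreases to $a$ at a time $\tau_j$ with $|\tau_j-\tau_*|\le\kappa\tau_*/2$, unless the path is stopped earlier.

*The passage to the saddle.* Consider the planar system

$$A'=-F_A(A,B,0),\qquad B'=-(1+j^2)F_B(A,B,0).$$

For $A>0$ and $B\ge0$ we have $F_A=g(B-A)-g(B+A)>0$, since $1-\phi$ is decreasing and $\phi'(B-A)\ge\phi'(B+A)$. On $A=0$ we have $F_A=0$ and $F_B=2\phi'(B)(3\phi(B)-2)$. Moreover $F_B<0$ on $B=0$, and by (4.1), $F_B>0$ on $[0,a]\times\{b\}$ for large $b$.

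Thus the rectangle $[0,a]\times[0,b]$ is invariant, and $(0,B_*)$ is its only rest point. Since $F$ strictly decreases along nonconstant solutions, all solutions in the rectangle converge to this point.

By (4.2) and the evenness of $F$ in $V$, there are $\rho_1,C_0>0$, independent of $\kappa$ and $r$, such that an $\varepsilon$-path in $\mathcal B'$ satisfies

$$\|P_j\|'\le-\|P_j\|+C_0V_j^2+o(1)\qquad\text{when }\|P_j\|\le\rho_1. \tag{4.6}$$

Planar solutions satisfy this inequality without the last two terms. By compactness, all planar solutions in the rectangle are within $\rho_1/2$ of the rest point after a time that does not depend on $G$. On an interval of this length starting at $\tau_j$, Gronwall's lemma keeps $(A_j,B_j)$ within $o(1)$ of such a solution. After that, (4.6) applies and gives $\|P_j\|=o(1)$ for $\tau\ge(1+\kappa)\tau_*$. In particular, the path is never stopped on account of $A_j$ or $B_j$.

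*The delay.* For $\tau\le(1-\kappa)\tau_*$ we have $H\ge\frac32I$, so $\|V\|\le\Gamma^{-1}e^{-3\tau/2}+\varepsilon$. At later times $H\ge-I$, so

$$\|V(\tau)\|\le\big(e^{-\frac32(1-\kappa)\tau_*}+2\varepsilon\big)e^{\tau-(1-\kappa)\tau_*}.$$

Up to time $(1+\kappa)\tau_*$ this is at most $3e^{-\kappa\tau_*}$, so the path has not been stopped by then. If $\varepsilon=0$, it is at most $e^{-\tau_*/4}$ up to time $2\tau_*$, so the path is never stopped. This proves iii) and the first claim of ii). The second claim of ii) follows from (4.6), applied to the unstopped path, if we take $C_0\rho_0^2<\rho_1/2$. ●

We now tie $G$ to the learning rate by

$$\log(1/\eta)=12\kappa\tau_*=2\kappa rG^{2D}/q. \tag{4.7}$$

For $\theta_0\in\mathcal S$, every bound $\Pi$ is then at most a power of $\log(1/\eta)$.

**Theorem(4.3)** There are $\kappa,\delta>0$, depending only on the architecture, such that for every $r>0$, all sufficiently small $\eta$ and every $\theta_0\in\mathcal S$:

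i) $\mathbf P_0\big(\mathcal E(\theta^\eta(r))\le\mathcal E(\bar\theta(r))-\delta\big)\ge\frac12$.

ii) Under $\mathbf P_0$, the coordinate of $\tilde\theta(r)$ that belongs to the weight $v_0$ has variance at least $\eta^{-4}$.

Proof: i) Let $\mathcal N$ be the set of $\theta\in\mathcal B$ with $\|V\|<\rho$ and $\|P_j\|\le\rho^{3/2}$ for all $j$. By (4.2) and Lemma(4.1) we can fix $\rho>0$, independent of $\kappa$ and $r$, so that:

- $2\rho\le\rho_0$ and $4C_0\rho^2<\rho^{3/2}$;
- for large $G$, we have $H\le-\frac13I$ and $\ell_0'(B_j\pm V_j)\ge\frac12$ on $\mathcal N$;
- $\sum_jF(A_j,B_j,V_j)\le\frac23q-\frac16\rho^2$ whenever $\|V\|=\rho$ and all $\|P_j\|\le\rho^{3/2}$.

Let $\hat\eta=\eta\Gamma^2/(3q)$ be the length of one step in fast time. Put $n_0=\lceil(1+\kappa)\tau_*/\hat\eta\rceil$, and let $\nu$ be the first $n\ge n_0$ with $\theta_n\notin\mathcal N$. We first show that $\nu$ comes early.

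Condition on the past up to a step with $\theta_n\in\mathcal N$, and write $\mathbf E_n$ for the conditional mean. By Lemma(4.1), the next increment $Z$ of $V$ satisfies

$$\mathbf E_nZ=-\hat\eta HV,\qquad\|Z\|\le C\hat\eta,\qquad\mathbf E_n\|Z\|^2\ge c\hat\eta^2.$$

Put $Q=\|V\|^2+L\hat\eta$ with a constant $L\ge1$. The increment $J=2V\cdot Z+\|Z\|^2$ of $Q$ satisfies $|J|/Q=O(\sqrt{\hat\eta})$ and

$$\mathbf E_nJ\ge\tfrac23\hat\eta\|V\|^2+c\hat\eta^2,\qquad\mathbf E_nJ^2\le C\hat\eta^2\|V\|^2+C\hat\eta^4.$$

Take $L\geq3C$ and use $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. For small $\eta$ this gives

$$\mathbf E_n\log\frac{Q+J}Q\ \ge\ \frac1Q\left(\mathbf E_nJ-\frac{\mathbf E_nJ^2}{L\hat\eta}\right)\ \ge\ \frac{\frac13\hat\eta\|V\|^2+\frac c2\hat\eta^2}{Q}\ \ge\ c_1\hat\eta,$$

with $c_1>0$ independent of $\kappa$ and $r$. If $\nu>n_0$, then $\eta\le Q\le1$ at all steps from $n_0$ to $\nu$. Optional stopping and monotone convergence give

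$$c_1\hat\eta\,\mathbf E_0(\nu-n_0)\le\log(1/\eta)=12\kappa\tau_*.$$

Take $\kappa\le\min\{\frac1{10},c_1/96\}$. By Markov's inequality, $\hat\eta(\nu-n_0)\le\tau_*/2$ with probability at least $\frac34$. On this event $\nu\eta<r$.

It remains to see where the exit takes place. By Lemma(3.1)iii), $\sup\|M\|\le\eta^{1/3}$ with probability $1-o(1)$. Suppose that both events occur, which has probability at least $\frac12$. The curve $\psi=\theta^\eta-M$ satisfies $\dot\psi=-\nabla\mathcal E(\psi+M)$. It is therefore an $\varepsilon$-path with $\varepsilon=\eta^{1/4}=e^{-3\kappa\tau_*}$. Hence $\theta^\eta$ remains in $\mathcal B$. The values of $P_j$, $V$ and $\mathcal E$ at $\psi$ and at $\theta^\eta$ differ by $o(1)$, and they change by $o(1)$ during one step.

Lemma(4.2)ii) shows that $\theta_{n_0}\in\mathcal N$. Applied with $2\rho$, it also shows that $\|P_j(\theta_\nu)\|<\rho^{3/2}$. The exit must therefore occur with $\|V(\theta_\nu)\|=\rho+o(1)$. By Lemma(4.1)i) and Lemma(4.2)i),

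$$\mathcal E(\theta^\eta(r))\le\mathcal E(\theta_\nu)+o(1)\le\frac29-\frac{\rho^2}{18q}+o(1).$$

On the other hand, Lemma(4.2)iii) gives $\mathcal E(\bar\theta(r))=\frac29+o(1)$. This proves i) with $\delta=\rho^2/(36q)$.

ii) Let $\zeta=2\tau_*-\tau$ be backward fast time, and put $\mathcal H=3q\Gamma^{-2}\nabla^2\mathcal E$. For large $G$ we have $\|\mathcal H\|\le C_1$ on $\mathcal B$, with $C_1\ge1$ independent of $\kappa$ and $r$. We consider $0\le\zeta\le\zeta_1=\tau_*/(8C_1)$.

Let $p$ solve $dp/d\zeta=-\mathcal H(\bar\theta)p$, starting from the unit vector of the weight $v_0$. Let $p^\circ$ solve the same problem along the curve $\theta^\circ$ obtained from $\bar\theta$ by setting $v=0$. Since $\mathcal E$ is even in $v$, the matrix $\mathcal H(\theta^\circ)$ preserves the space of $v$-coordinates. By Lemma(4.1)ii) and Lemma(4.2)iii), it is at most $-\frac13I$ on that space. Thus $p^\circ$ stays in that space and $\|p^\circ\|\ge e^{\zeta/3}$.

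Since $\|\bar\theta-\theta^\circ\|\le e^{-\tau_*/4}$, Gronwall's lemma gives

$$\|p-p^\circ\|\le\Pi e^{C_1\zeta_1-\tau_*/4}=o(1).$$

For the two examples $(0,\pm1,j)$, Lemma(4.1)i) now gives $p\cdot\nabla U_k=\pm\frac{20}{27}\Gamma p^\circ_j+o(\Gamma\|p^\circ\|)$. Hence $p^TR(\bar\theta)p\ge c\Gamma^2\|p^\circ\|^2$. By (2.1), the variance is at least

$$c\int_0^{\zeta_1}e^{2\zeta/3}d\zeta\ge e^{\tau_*/(13C_1)}.$$

This is at least $\eta^{-4}=e^{48\kappa\tau_*}$ if we also require $\kappa\le1/(624C_1)$. ●

## 5 LOWER BOUNDS FOR THE TWO APPROXIMATIONS

The radius of $\mathcal S$ is only polynomially small in $G$. Its Gaussian measure is therefore $e^{-O(G^2)}$, while $\eta$ is exponentially small in $G^{2D}$. This gives the main result.

**Theorem(5.1)** Consider any architecture of Section 2 with $h\ge3$, and the training set of Section 4. There are $C,\delta>0$, depending only on the architecture, such that for all $r,\sigma>0$ and all sufficiently small $\eta$:

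i) $\mathbf P\big(\mathcal E(\theta^\eta(r))\le\mathcal E(\bar\theta(r))-\delta\big)\ge e^{-C\omega(\eta)}$.

ii) $m(\eta)\ge\mathbf E\|\theta^\eta(r)-\bar\theta(r)\|^2\ge e^{-C\omega(\eta)}$.

iii) $\Delta(\eta)\ge e^{-C\omega(\eta)}$. The same bound holds for the Kolmogorov distance between the $v_0$-coordinates of $\Theta^\eta(r)$ and $\tilde\theta(r)$.

Proof: By (4.7), $G^2/\sigma^2=(q/2\kappa)^{1/D}\omega(\eta)$. The ball $\mathcal S$ has volume $c\Gamma^{-2d}$ and lies within $CG$ of the origin. Hence $\mathbf P(\theta_0\in\mathcal S)\ge e^{-C\omega(\eta)}$ for small $\eta$, and Theorem(4.3)i) gives i).

On the event in Theorem(4.3)i), Lemma(3.1) gives $\|\theta^\eta(r)-\bar\theta(r)\|\ge\delta/\Pi$. Powers of $G$ are absorbed by increasing $C$, which proves ii).

For iii), Theorem(4.3)ii) shows that the $v_0$-coordinate of $\tilde\theta(r)$ exceeds $2/\eta$ with probability at least $\frac13\mathbf P(\theta_0\in\mathcal S)$. In contrast, $\|\Theta^\eta(r)\|\le\Pi/\sqrt\eta$ for every $\theta_0$. So for small $\eta$,

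$$\mathbf P(\|\Theta^\eta(r)\|>1/\eta)\le\mathbf P(\|\theta_0\|>\eta^{-c}),$$

which decays faster than every power of $\eta$. This proves the claim for the Kolmogorov distance. For $\Delta$, take a test function of the $v_0$-coordinate that increases from $0$ to $1$ on $[1/\eta,2/\eta]$. ●

Theorem(3.2) and Theorem(5.1) together give the following picture for this training set.

- With one hidden layer, the bounds $m(\eta)=O(\eta)$ and $\Delta(\eta)=O(\sqrt\eta)$ hold when $\sigma^2r$ is small. When $\sigma^2r$ is large, both errors lie between $\eta^{C/(\sigma^2r)}$ and $\eta^{c/(\sigma^2r)}$ for small $\eta$. The constant $B_r$ thus becomes infinite at a finite training time, and the order of convergence tends to zero like $1/r$.

- With $D\ge2$ hidden layers, both errors lie between $e^{-C\omega(\eta)}$ and $e^{-c\omega(\eta)}$ for small $\eta$, however small $r$ and $\sigma$ are. Neither approximation has a positive order of convergence. The tail bound in the proof also shows that $\mathbf E\|\tilde\theta(r)\|^\alpha=\infty$ for every $\alpha>0$.

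The example also determines the size of the constant in the bounded setting of [F,93].

**Corollary(5.2)** In the setting of Theorem(5.1), let $K_r(\varrho)$ be the least number such that $\mathbf E_0\sup_{t\le r}\|\theta^\eta-\bar\theta\|^2\le K_r(\varrho)\eta$ for all $\eta\in(0,1)$ and all $\|\theta_0\|\le\varrho$. For each $r>0$ and all sufficiently large $\varrho$,

$$cr\varrho^{2D}\le\log K_r(\varrho)\le Cr\varrho^{2D}.$$

Proof: The upper bound follows from Theorem(3.2)i). For the lower bound, take $G=c\varrho$ with $c$ small enough that $\|\theta_0\|\le\varrho$ on $\mathcal S$, and define $\eta$ by (4.7). Theorem(4.3)i) gives $K_r(\varrho)\ge\delta^2/(\Pi\eta)$. ●

## 6 OTHER TRAINING SETS AND OUTPUT UNITS

The construction in Section 4 uses an exact symmetry of the data. The failure of the rate $O(\eta)$ does not need one. For a training set with inputs in $\mathbf R^h$, write $\bar X_k=(X_k,1)$, and let

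$$F_1(u)=\frac1T\sum_k\ell_{Y_k}(u\cdot\bar X_k),\qquad u\in\mathbf R^{h+1},$$

be the error function of a single unit.

**Theorem(6.1)** Suppose that $F_1$ has a critical point $u_*$ at which the Hessian is nonsingular and has exactly one negative eigenvalue. Let the hidden widths be arbitrary. If $D\ge2$, or if $D=1$ and $\sigma^2r\ge C$, then $m(\eta)/\eta\to\infty$ as $\eta\to0$.

The hypothesis persists under small changes of all inputs and targets. It can be met for every $h\ge2$. Give the unit vectors $\pm e_i$ with $i\ne2$ the target $1$, twice each, and give $\pm e_2$ the target $0$, $h-1$ times each. The calculation behind (4.2) then applies at $u_*=(0,B_*)$.

Proof: Choose a main unit in every layer, including the first. Let $\theta^G$ have weight $G$ between consecutive main units, bias $\sqrt G$ at the other first layer units, and zeros elsewhere. Put $\Gamma=G^D$ and $\tau=\Gamma^2t$. Let $w$ be the vector of input weights of the first main unit, and set $u(\theta)=(\Gamma w,z(\theta,0))$. Let $\iota:\mathbf R^{h+1}\to\mathbf R^d$ be the embedding onto the weights and bias of that unit.

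The proof of (4.4) and (4.5) applies on any ball of fixed radius about $\theta^G$, wherever $u$ is bounded. It gives $z(\theta,X_k)=u\cdot\bar X_k+o(1)$ and $\nabla z(\theta,X_k)=\Gamma(\iota\bar X_k+o(1))$. Batch trajectories starting near $\theta^G$ stay in such a ball by Lemma(3.1)ii). Consequently, with the prime taken along batch training,

$$u'=-\nabla F_1(u)+o(1),\qquad\Gamma^{-2}\nabla^2\mathcal E=\iota\nabla^2F_1(u)\iota^T+o(1).$$

Let $-\lambda$ be the negative eigenvalue and $\mathbf e$ a unit eigenvector for it. Put $H_*=\iota\nabla^2F_1(u_*)\iota^T$, and write $u-u_*=s\mathbf e+y$ with $y\perp\mathbf e$. Fix a small $\xi>0$ and then a small $\rho>0$. For large $G$ we have

$$\|\Gamma^{-2}\nabla^2\mathcal E-H_*\|\le\xi^2\qquad\text{when }\|u-u_*\|\le2\rho.$$

In addition, on the cylinder $\{|s|\le\rho,\|y\|\le\rho\}$, batch training strictly increases $|s|$ at the two ends and strictly decreases $\|y\|$ on the side. Call $\theta_0$ *good* if $\|\theta_0-\theta^G\|\le1$ and $\|u(\bar\theta(t))-u_*\|\le2\rho$ for all $t\le r$.

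*The volume of the good set.* For $\vartheta\perp\iota\mathbf e$ with $\|\vartheta\|\le\Gamma^{-2}$, consider the segment

$$\theta^G+\vartheta+\Gamma^{-1}\iota(u_*+s_0\mathbf e),\qquad|s_0|\le2\rho.$$

On it $u=u_*+s_0\mathbf e+o(1)$, so a subsegment crosses the cylinder from one end to the other. Consider the points of this subsegment whose trajectories leave through a given end before time $r$. The two ends give two disjoint, nonempty, relatively open sets. By connectedness, some trajectory remains in the cylinder up to time $r$. This is Ważewski's argument.

Within distance $\Gamma^{-2}$ of this trajectory, $u$ changes by only $o(1)$. Other trajectories therefore separate from it at a fast time rate of at most $\lambda+\xi^2<1.1\lambda$. So all starting points within $\Gamma^{-2}e^{-1.1\lambda\Gamma^2r}$ of its starting point are good. Integrating over $\vartheta$, we find that the good set has volume at least $c\Gamma^{-2d}e^{-1.1\lambda\Gamma^2r}$.

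*The variance on the good set.* In (2.1) take $p(r)=\iota\mathbf e$, and write $p=\alpha\,\iota\mathbf e+p_\perp$ with $p_\perp\perp\iota\mathbf e$. In backward fast time $\zeta$,

$$\frac{d\alpha}{d\zeta}\ge\lambda\alpha-\xi^2\|p\|,\qquad\frac{d\|p_\perp\|}{d\zeta}\le\xi^2\|p\|.$$

For small $\xi$, the cone $\|p_\perp\|\le\xi\alpha$ is therefore invariant, and $\alpha\ge e^{0.9\lambda\zeta}$.

The numbers $\ell_{Y_k}'(u_*\cdot\bar X_k)\,\mathbf e\cdot\bar X_k$ have mean zero, and they are not all zero. Indeed, negative curvature in the direction $\mathbf e$ requires an example with $\mathbf e\cdot\bar X_k\ne0$ and $\ell''_{Y_k}<0$, whereas $\ell_y'=0$ implies $\ell_y''>0$. Hence $p^TRp\ge c\Gamma^2\alpha^2$ if $\xi$ and $\rho$ are small enough and $G$ is large. By (2.1), $\mathbf E_0\|\tilde\theta(r)\|^2\ge ce^{1.8\lambda\Gamma^2r}$ for good $\theta_0$.

Multiplying by the volume and the Gaussian density, we obtain for all large $G$

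$$\mathbf E\|\tilde\theta(r)\|^2\ge c_\sigma\Gamma^{-2d}\exp\big(0.7\lambda rG^{2D}-CG^2/\sigma^2\big).$$

Under our hypotheses the right side is unbounded in $G$, so the left side is infinite. By Theorem(3.2), $\Theta^\eta(r)$ converges in law to $\tilde\theta(r)$. Fatou's lemma then gives $m(\eta)/\eta\ge\mathbf E\|\Theta^\eta(r)\|^2\to\infty$. ●

Subpolynomial convergence also occurs without a sigmoidal output, at the price of one layer.

**Theorem(6.2)** Replace the output $\phi(z^{D+1})$ by $z^{D+1}$. Let $D\ge3$ and $h\ge3$, and use the training set of Section 4. Then for all $r,\sigma>0$, as $\eta\to0$,

$$m(\eta)\ge\exp\big(-(\log1/\eta)^{1/(D-1)+o(1)}\big).$$

Proof: The derivatives of $U_k$ still grow polynomially. The gradient with respect to the output layer grows at most linearly in the weights of that layer, so these weights are bounded by $\Pi$ during training. The bound $\|\theta^\eta(t)\|\le\Pi$ and Lemma(3.1)iii) follow as before.

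Apply the construction of Section 4 to the subnetwork formed by the first $D-1$ hidden layers and one unit of layer $D$. Let $z$ now denote the input of that unit, so that $\Gamma=G^{D-1}$. In $\theta^G$, give this unit the output weight $1$, give the other units of layer $D$ the bias $\sqrt G$, and set the remaining new entries to zero.

Use the horizon $r_G=1/\log G$ in place of $r$. The estimates of Section 4 remain uniform, because the horizon enters only through the radius of $\mathcal B$ and through $\tau_*$. The radius is bounded and much larger than the distance $O(\log G/G)$ from $\theta^G$ to the points of $\mathcal S$. Also $G^{3/2}\le\tau_*\le\Gamma^2$ for large $G$.

The radius of $\mathcal B$ is now $o(1)$. On $\mathcal B$ the output is therefore $\alpha\phi(z)+f_1$, where $\alpha=1+o(1)$ is an output weight and $f_1=o(1)$ comes from the output bias and the saturated units. We have $\nabla f_1=O(1)$, and the first two derivatives of $f_1$ with respect to the hidden layers are $O(e^{-\sqrt G})$. With $\alpha$ and $f_1$ held fixed,

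$$\partial U_k/\partial z=\ell_{Y_k}'(z)+o(\phi'(z)),\qquad\partial^2U_k/\partial z^2=\ell_{Y_k}''(z)+o(1).$$

All these changes lie within the error terms of Lemma(4.1), and $\mathcal E$ is still even in $v$. So Lemma(4.1) holds as stated.

Lemma(4.2) and Theorem(4.3)i) used only that lemma, (4.3), the bound $\mathcal E(\theta_0)\le4$ and the estimates in the first paragraph of this proof. They therefore give a gap $\delta$ in training error at time $r_G\le r$, with probability at least $\frac12$, from every $\theta_0\in\mathcal S$. Relation (4.7) now gives $G^2=(\log1/\eta)^{1/(D-1)+o(1)}$. We conclude as in Theorem(5.1)ii). ●

We do not claim that the two bounds of this section are sharp, and we do not know whether subpolynomial rates occur on an open family of training sets. All our lower bounds concern a fixed network as $\eta\to0$, and they are produced by rare, large starting weights. They limit what can be proved for the randomly initialized algorithm. For each fixed starting value, the classical rates remain valid by Theorem(3.2)i).
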